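# Optimal Stopping of Functionals with Arbitrary Time Discontinuities: The Number of Stopping Dates Needed

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finite horizon optimal stopping with a reward that is regular in the state but only Borel measurable in time. We ask how much value is lost when stopping is restricted to $n$ deterministic dates, chosen with knowledge of the reward. Let the reward be non-negative, compactly supported and uniformly of Hölder class $C^\alpha$, $0<\alpha\le 2$, in $d$ space variables. We show that the loss is $O(n^{-\alpha/(d+\alpha)})$ for every Lévy process and for every diffusion with $C_b^\infty$ coefficients. For Lévy processes whose law is non-singular at some time before the horizon, this order is attained when $\alpha\le1$, and for all $\alpha\le 2$ if the process has jumps. Brownian motion is an exception: for $\alpha$ close to 2 its loss is smaller by a power of $n$, because of a dimension drop for its first hitting distributions. The exact exponent for Brownian motion and $\alpha>1$ is not determined.

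**Keywords:** optimal stopping, Feller process, Lévy process, discontinuous functional, time discretization, caloric measure

## 1. Introduction

Replacing a continuous-time stopping problem by one with finitely many stopping dates is a basic step in both theory and computation. Convergence of such approximations was studied by Mackevicius [15] and later, in great generality, by Coquet and Toldo [9]. Rates are known when the reward is regular in time. For diffusions observed at $n$ equidistant dates, Bally and Pagès [4] obtained the order $n^{-1/2}$ for Lipschitz rewards, and $n^{-1}$ under an additional semiconvexity condition. Dupuis and Wang [11] found the precise asymptotics for a class of one-dimensional problems.

Another line of work concerns rewards which jump in time. Palczewski and Stettner [17] treated Feller processes and rewards with finitely many such jumps, using time discretization as their main tool. In their application to impulse control the jumps are one decision lag apart, so a short lag produces many of them. A jump at maturity also arises in the valuation of variable annuities, see MacKay and Vachon [14]. A discretization that treats each interval of continuity separately needs more dates as the jumps accumulate. One may ask whether this is unavoidable.

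To make the question precise, we normalize the horizon to 1 and call a non-empty finite set $\pi\subset[0,1]$ a *grid*. For a Markov process $(X(t))$ and a bounded Borel function $F$, put

$$v(x)=\sup_{\tau\le 1}\mathbb E^x\{F(\tau,X(\tau))\},\qquad v^\pi(x)=\sup_{\tau\in\pi}\mathbb E^x\{F(\tau,X(\tau))\},\tag{1}$$

where the suprema are over stopping times. If nothing is assumed about the dependence of $F$ on time, no grid fixed in advance is of any use, because $F$ may vanish on it. We therefore let the grid depend on $F$. *How small can $v-v^\pi$ be made with $n$ dates?* As far as we know, this has not been studied.

Our answer concerns non-negative, compactly supported rewards on $\mathbb R^d$ that are uniformly of class $C^\alpha$ in the state, $0<\alpha\le2$. It has three parts.

- The error is $O(n^{-\alpha/(d+\alpha)})$, uniformly in the initial state, whatever the number and direction of the jumps of $F$. This holds for all Lévy processes and for possibly degenerate diffusions with $C_b^\infty$ coefficients (Theorem 3.1 and Proposition 3.3).
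- If $X$ is a Lévy process and the law of $X(t_0)$ is not singular for some $t_0<1$, the order is exact for $\alpha\le1$. If $X$ also has jumps, it is exact for every $\alpha\le 2$ (Theorem 4.1).
- For Brownian motion the error is also $O(n^{-\alpha/(d+2-\kappa)})$ for some $\kappa=\kappa(d)>0$. This is strictly better when $\alpha>2-\kappa$ (Theorem 5.1).

Thus, for Lipschitz rewards in one dimension, the classical order $n^{-1/2}$ needs no time regularity at all. In higher dimensions the lack of time regularity makes the *number of dates* depend on the dimension of the *state*.

The upper bound comes from a backward induction which retains a date only if it raises the value noticeably at some state. The retained dates are counted by means of a monotone integral of Moreau envelopes. The monotonicity is the commutation inequality of Kuwada [13] and Bakry, Gentil and Ledoux [3]. Counting greedy steps by volume increments is familiar from the polyhedral approximation of convex bodies, see Kamenev [12].

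The Brownian result uses two further ideas from other fields. The first is Bourgain's proof [7] that harmonic measure cannot have full dimension. It was adapted to random walks by Bolthausen and Münch-Berndl [5], and to the heat equation by Badger and Genschaw [2]. The second is the use of the Mahler volume product by Arya, da Fonseca and Mount [1] to refine Dudley's approximation theorem [10]. We prove the versions that we need.

Section 2 treats general Feller processes and introduces the selection of dates. The upper bound is proved in Section 3 and the lower bounds in Section 4. Section 5 is devoted to Brownian motion.

## 2. Selection of dates for Feller processes

Let $(X(t))$ be a conservative standard Markov process on a locally compact separable metric space $E$. We assume that its semigroup $P_t$ is strongly continuous on the space $\mathcal C_0$ of continuous functions vanishing at infinity. We write $F_t=F(t,\cdot)$, and $\|\cdot\|$ for the supremum norm. Cardinality is denoted by $\#$, and Lebesgue measure by $|\cdot|$.

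**THEOREM 2.1** *Let $\mathcal K\subset\mathcal C_0$ be compact and $\varepsilon>0$. There is $n$, depending only on $\mathcal K$, $\varepsilon$ and the process, with the following property. For every Borel $F$ with $F_t\in\mathcal K$ for all $t$, some grid $\pi$ with $\#\pi\le n$ satisfies $\|v-v^\pi\|\le4\varepsilon$. In particular, $v\in\mathcal C_0$.*

***Proof.*** Take a finite $\varepsilon$-net of $\mathcal K$. Take $h>0$ such that $\|P_ug-g\|\le\varepsilon$ for $u\le h$ and all $g$ in the net. Partition $[0,1]$ into non-empty Borel sets $A_1,\dots,A_J$ of diameter at most $h$ such that $\|F_t-g_j\|\le\varepsilon$ for $t\in A_j$, with $g_j$ in the net. This can be done with $J$ at most $\lceil 1/h\rceil$ times the size of the net.

For $a\in[0,1]^J$ let $U(a)$ be the value function of the problem in which one may collect $g_j(X(a_j))$ at time $a_j$, for exactly one $j$. If $a_1\le\dots\le a_J$, then

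$$U(a)=P_{a_1}\big(g_1\vee P_{a_2-a_1}(g_2\vee\dots\vee P_{a_J-a_{J-1}}g_J)\big),$$

and similarly for the other orderings. By strong continuity, $U:[0,1]^J\to\mathcal C_0$ is continuous.

Put $a_j=\sup A_j$. Given a stopping time $\tau$, postpone it to $a_j$ on $\{\tau\in A_j\}$ and collect $g_j$. The strong Markov property gives $v\le U(a)+2\varepsilon$. The point $a_j$ need not belong to $A_j$, but by continuity there are $a_j'\in A_j$ with $U(a)\le U(a')+\varepsilon$. For $\pi=\{a_1',\dots,a_J'\}$ we have $U(a')\le v^\pi+\varepsilon$. Finally, $v^\pi\in\mathcal C_0$ for every grid, so $v\in\mathcal C_0$. ■

For a Hölder class this count is exponential in a power of $1/\varepsilon$. We use the theorem only to obtain a preliminary grid $\pi_0$, which is then thinned out.

Fix $\varepsilon>0$. Retain the last date $s$ of $\pi_0$ and put $w_s=F_s$. Visit the other dates $s\in\pi_0$ in decreasing order, and let $t>s$ be the earliest date retained so far. If

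$$F_s(x)>P_{t-s}w_t(x)+\varepsilon\quad\text{for some }x\in E,\tag{2}$$

retain $s$ and put $w_s=F_s\vee P_{t-s}w_t$. Otherwise discard $s$ and put $w_s=P_{t-s}w_t$.

**LEMMA 2.2** *The set $\pi$ of retained dates satisfies $v^{\pi_0}\le v^\pi+\varepsilon$.*

***Proof.*** The sequence $(w_s(X(s)))_{s\in\pi_0}$ is a supermartingale, and its first term has mean $v^\pi(x)$ under $\mathbb P^x$. Moreover, $F_s\le w_s+\varepsilon$ for all $s\in\pi_0$. The claim follows by optional sampling. ■

## 3. Upper bound for Hölder functionals

From now on $E=\mathbb R^d$. For $0<\alpha\le2$ and $R\ge1$, let $\mathcal R_\alpha(R)$ consist of the Borel functions $F:[0,1]\times\mathbb R^d\to[0,1]$ such that, for every $t$:

- $F_t$ vanishes outside the ball $B(0,R)$;
- $|F_t(x)-F_t(y)|\le|x-y|^{\alpha\wedge1}$ for all $x,y$;
- for every $x$ there is a vector $p$ with $|p|\le1$ such that

$$F_t(x+h)\ge F_t(x)+p\cdot h-|h|^\alpha,\qquad h\in\mathbb R^d.\tag{3}$$

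For $\alpha\le1$, condition (3) holds automatically with $p=0$. For $\alpha=2$ it says that $F_t+|\cdot|^2$ is convex, so convex kinks are allowed. By $C^\alpha$ we mean $C^{0,\alpha}$ if $\alpha\le1$, and $C^{1,\alpha-1}$ otherwise. Up to a constant factor, $\mathcal R_\alpha(R)$ contains every non-negative Borel reward whose sections $F_t$ are supported in $B(0,R)$ and uniformly bounded in $C^\alpha$. Define

$$e_n(\alpha,R)=\sup_{F\in\mathcal R_\alpha(R)}\ \inf_{\#\pi\le n}\|v-v^\pi\|.$$

This section uses two conditions on the process.

(A1) There is $\lambda\ge0$ such that, for all $t\le1$ and $x,y$, the laws $P_t(x,\cdot)$ and $P_t(y,\cdot)$ have a coupling $(\xi,\eta)$ with $\mathbb E|\xi-\eta|^2\le e^{\lambda t}|x-y|^2$.

(A2) There are a probability measure $m$ and $\gamma>0$ such that $mP_t(B(x,r))\ge\gamma r^d$ for $t\le1$, $|x|\le R+1$ and $r\le1$.

The measure $m$ is auxiliary and is unrelated to the initial state in (1).

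**THEOREM 3.1** *Assume (A1)-(A2). There is $C=C(d,\lambda,\gamma)$ such that*

$$e_n(\alpha,R)\le Cn^{-\alpha/(d+\alpha)},\qquad n\ge1,\quad 0<\alpha\le2.$$

Fix $F\in\mathcal R_\alpha(R)$ and $r\in(0,1]$. Put $K_t=r^{\alpha-2}e^{\lambda(1-t)}\ge1$. For a bounded continuous $w\ge0$, define the Moreau envelope

$$H_tw(x)=\inf_y\{w(y)+2K_t|x-y|^2\}.$$

The operator $H_t$ is monotone, and $0\le H_tw\le w$.

**LEMMA 3.2**

*i) $H_sP_{t-s}w\ge P_{t-s}H_tw$ for $0\le s<t\le1$.*

*ii) If $F_t(x_0)\ge w(x_0)+2r^\alpha+\delta$, then $H_t(F_t\vee w)\ge H_tw+\delta$ on a ball of radius $\frac12re^{-\lambda/2}$ whose centre is within distance 1 of $x_0$.*

***Proof.*** (i) For the coupling in (A1) we have $H_tw(\xi)\le w(\eta)+2K_t|\xi-\eta|^2$. Taking expectations gives

$$P_{t-s}H_tw(x)\le P_{t-s}w(y)+2K_s|x-y|^2.$$

Now minimize over $y$.

(ii) Write $K=K_t$, and let $p$ satisfy (3) at $x_0$. Since $|h|^\alpha\le r^\alpha+r^{\alpha-2}|h|^2$,

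$$\begin{aligned}H_tF_t(x_0+z)&\ge F_t(x_0)-r^\alpha+\inf_h\{p\cdot h-K|h|^2+2K|z-h|^2\}\\&=F_t(x_0)-r^\alpha+2K|z|^2-4K\Big|z-\frac p{4K}\Big|^2.\end{aligned}$$

The subtracted square term is at most $r^\alpha$ when $|z-p/(4K)|\le\frac12re^{-\lambda/2}$. On the other hand, $H_tw(x_0+z)\le w(x_0)+2K|z|^2$. ■

***Proof of Theorem 3.1.*** By the Arzelà–Ascoli theorem and Theorem 2.1, there is a grid $\pi_0$ with $\|v-v^{\pi_0}\|\le r^\alpha$. Thin it out with $\varepsilon=3r^\alpha$. Lemma 2.2 gives $\|v-v^\pi\|\le4r^\alpha$.

For $t\in\pi$ put

$$\Phi(t)=\int H_tw_t\,d(mP_t)\in[0,1].$$

Let $s<t$ be consecutive dates of $\pi$. A point satisfying (2) has $F_s(x)>0$, so it lies in $B(0,R)$. Apply Lemma 3.2(ii) with $\delta=r^\alpha$, then (A2), and then Lemma 3.2(i). With $c=\gamma(e^{-\lambda/2}/2)^d$ we obtain

$$\Phi(s)\ge\int H_sP_{t-s}w_t\,d(mP_s)+cr^{d+\alpha}\ge\Phi(t)+cr^{d+\alpha}.$$

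Hence $\#\pi\le(1+c^{-1})r^{-(d+\alpha)}$. If $n\ge1+c^{-1}$, choose $r$ so that this bound equals $n$. For smaller $n$ use $0\le v^\pi\le v\le1$. ■

**PROPOSITION 3.3** *Conditions (A1)-(A2) hold for every $R$ if $X$ is a Lévy process. They also hold if $dX=b(X)dt+\sigma(X)dW$, where $b$ and $\sigma$ are bounded together with all their derivatives.*

***Proof.*** For (A1), drive both copies by the same noise. This gives $\lambda=0$ for a Lévy process. For a diffusion, use Itô's formula and Gronwall's lemma.

Put $\chi(x)=(1+|x|^2)^{(d+1)/2}$, and let $m$ have a density $\varphi$ proportional to $1/\chi$. For (A2) it suffices to show that $mP_t\ge cm$ for $t\le1$.

In the Lévy case, choose $L$ with $\mathbb P^0\{|X(t)|\le L\}\ge1/2$ for $t\le1$, and note that $\varphi(x-z)\ge c\varphi(x)$ for $|z|\le L$. In the diffusion case, the formal adjoint of the generator satisfies $\mathcal L^*\varphi\ge-C\varphi$. For $0\le f\in C_c^\infty$, integration by parts then yields $\frac d{dt}\int\varphi P_tf\ge-C\int\varphi P_tf$. Hence $mP_t\ge e^{-Ct}m$. ■

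**REMARK 3.4** For these diffusions, and for Lévy processes with a finite moment of order $d+1$, the support condition on $F$ can be dropped. The error is then measured on a fixed compact set of initial states.

Indeed, obtain $\pi_0$ by applying Theorem 2.1 to $F$ multiplied by a sufficiently wide cut-off function. In (2), replace $\varepsilon$ by $3r^\alpha\chi(x)$. Lemma 3.2(ii) applies with $\delta=r^\alpha\chi(x_0)$, and the resulting ball has $mP_s$-measure at least $cr^d/\chi(x_0)$. The count of dates is therefore unchanged. The error in Lemma 2.2 becomes at most $3r^\alpha\mathbb E^x\sup_{t\le1}\chi(X(t))$.

The next comparison holds for any Feller process on $\mathbb R^d$.

**LEMMA 3.5** *We have $e_n(\alpha,R)\le3\,e_n(2,R)^{\alpha/2}$.*

***Proof.*** Let $F\in\mathcal R_\alpha(R)$, $r\in(0,1]$ and $K=r^{\alpha-2}$, and fix a grid $\pi_0$. Put $\tilde F_t=0$ for $t\notin\pi_0$. For $t\in\pi_0$, let $\tilde F_t$ be the supremum of $0$ and all the functions

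$$y\mapsto F_t(x)+p\cdot(y-x)-K|y-x|^2-r^\alpha,$$

with $(x,p)$ as in (3). Then $F_t-r^\alpha\le\tilde F_t\le F_t$, and $\tilde F_t+K|\cdot|^2$ is convex.

If $\tilde F_t(x+h)\ge\tilde F_t(x)+q\cdot h-K|h|^2$ for all $h$, the choice $h=q/(2K)$ shows that $|q|\le2\sqrt K\le 2K$. Hence $\tilde F/(2K)\in\mathcal R_2(R)$. The values for $\tilde F$ satisfy $\tilde v\ge v^{\pi_0}-r^\alpha$ and $\tilde v^\pi\le v^\pi$. By Theorem 2.1,

$$e_n(\alpha,R)\le r^\alpha+2r^{\alpha-2}e_n(2,R).$$

Let $r$ tend to $e_n(2,R)^{1/2}$. ■

## 4. Lower bounds for Lévy processes

Throughout this section $X$ is a Lévy process started at the origin, and it satisfies the following condition.

(A3) For some $t_0\in(0,1)$ the law of $X(t_0)$ is not singular with respect to Lebesgue measure.

**THEOREM 4.1** *Assume (A3). Suppose that either $0<\alpha\le1$, or $0<\alpha\le2$ and the Lévy measure is not zero. For every sufficiently large $R$ there are $F\in\mathcal R_\alpha(R)$ and $c>0$ such that*

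$$v(0)-v^\pi(0)\ge c\,(\#\pi)^{-\alpha/(d+\alpha)}\quad\text{for every grid }\pi.\tag{4}$$

*The functions $F_t$ are uniformly bounded in $C^\alpha$ and, when $\alpha=2$, in every $C^k$.*

In the construction, waiting is costly once the process reaches a set $S$, and each date offers the full reward at only one point of $S$.

**LEMMA 4.2** *Let $S\subset B(0,R-1)$ be compact and $t_*\in[0,1)$. Let $(A(t))_{t\le1}$ be a continuous, adapted, integrable, non-decreasing process which vanishes up to time $t_*$, with $dA$ carried by $\{t:X(t)\in S\}$. Assume the following.*

*i) There is a Borel function $u\ge0$, with $u(t,\cdot)$ uniformly bounded in $C^\alpha$, such that $\mathbb E\{A(1)-A(\tau)\,|\,\mathcal F_\tau\}=u(\tau,X(\tau))$ for all stopping times $\tau\le1$.*

*ii) There are $a>0$ and an event $\Omega_0\subset\{A(1)\ge a\}$ of positive probability such that, for all small $r$,*

$$\sup_{t\in[t_*,1]}\ \sup_{y\in S}\ \mathbb P\{\Omega_0,\ A(t)\le r^\alpha,\ |X(t)-y|\le r\}\le Cr^{d+\alpha}.\tag{5}$$

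*Then (4) holds for some $F\in\mathcal R_\alpha(R)$.*

***Proof.*** Choose distinct times $s_j$ and a Borel map $\xi:[0,1]\to S$ such that the points $(s_j,\xi(s_j))$ are dense in $[0,1]\times S$. Let $0\le\zeta\le1$ be smooth, supported in $B(0,R)$ and equal to 1 on $S$. Define

$$\psi(t,x)=1_{\{t\ge t_*\}}\,\zeta(x)\Big(1-\frac{|x-\xi(t)|^\alpha}{(2R)^\alpha}\Big)\in[0,1],\qquad F=\psi u.$$

A constant multiple of $F$ belongs to $\mathcal R_\alpha(R)$, so it suffices to prove (4) for $F$. Writing $\psi_\tau=\psi(\tau,X(\tau))$, we obtain from (i)

$$\mathbb EA(1)-\mathbb EF(\tau,X(\tau))=\mathbb E\{\psi_\tau A(\tau)+(1-\psi_\tau)A(1)\}.\tag{6}$$

Let $\sigma=\inf\{t\ge t_*:X(t)\in S\}\wedge1$, so that $A(\sigma)=0$. On $\{\sigma=1\}$ put $\tau_k=1$. On $\{\sigma<1\}$ we have $X(\sigma)\in S$. There, let $\tau_k=s_j$ for the least $j$ with

$$\sigma<s_j<\sigma+1/k,\qquad|\xi(s_j)-X(\sigma)|<1/k.$$

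These are stopping times. We have $A(\tau_k)\to0$ and, by right-continuity, $\psi_{\tau_k}\to1$ on $\{\sigma<1\}$. Thus (6) gives $v(0)=\mathbb EA(1)$.

Now let $\tau$ take values in a grid with $n$ points. The integrand in (6) dominates both $A(\tau)$ and $(1-\psi_\tau)A(1)$. On $\Omega_0$ it is therefore at least $(1\wedge a(2R)^{-\alpha})r^\alpha$, unless

$$\tau\ge t_*,\qquad A(\tau)\le r^\alpha,\qquad|X(\tau)-\xi(\tau)|\le r.$$

By (5), this exceptional part of $\Omega_0$ has probability at most $Cnr^{d+\alpha}$. Take $r=c_1n^{-1/(d+\alpha)}$ with $c_1$ so small that the bound is at most $\mathbb P(\Omega_0)/2$. ■

***Proof of Theorem 4.1.***

**Case 1: the Lévy measure $\Pi$ is not zero.** Take $z\ne0$ in its support and put $\delta=|z|/8$. By (A3), there are a point $x_0$ and a Borel set $E_0\subset B(x_0,\delta)$ on which the law of $X(t_0)$ is non-zero and has a bounded density. For $t\ge t_0$ write

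$$X(t)=X(t_0)+Y(t)+Z(t),$$

where $Z$ is the sum of the jumps after $t_0$ with sizes in $B(z,\delta)$. The three terms are independent. The first jump time $\sigma$ of $Z$ has a density bounded by $\Pi(B(z,\delta))\in(0,\infty)$.

Choose $0<h\le(1-t_0)/2$ so that, with positive probability, $|Y|\le\delta$ on $[t_0,t_0+2h]$. Let $\Omega_0$ be the event on which:

- $|Y|\le\delta$ on this interval;
- $X(t_0)\in E_0$;
- $Z$ jumps exactly once in this interval, and $\sigma\le t_0+h$.

Then $\mathbb P(\Omega_0)>0$. Let $S$ be the closed ball with centre $x_0+z$ and radius $4\delta$. Take a smooth $\phi\ge0$ supported in $S$ and equal to 1 on $B(x_0+z,3\delta)$. Put $t_*=t_0$ and

$$A(t)=\int_{t_0}^{t\vee t_0}\phi(X(s))ds,\qquad u(t,x)=\int_{t\vee t_0}^1P_{s-t}\phi(x)ds.$$

All space derivatives of $u$ are bounded, so condition (i) holds.

On $\Omega_0$ the process stays at distance at least $2\delta$ from $S$ during $[t_0,\sigma)$, and $A(t)\ge(t-\sigma)\wedge h$ for $t\ge\sigma$. In particular $A(1)\ge h$. For small $r$, the event in (5) implies

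$$\sigma\in[t-r^\alpha,t],\qquad X(t_0)\in E_0,\qquad|X(t_0)+Y(t)+Z(t)-y|\le r.$$

Conditioning on $(Y,Z)$ bounds its probability by $Cr^\alpha r^d$, which is (5).

**Case 2: $\Pi=0$ and $\alpha\le1$.** By (A3), $X(t)=\beta t+\Sigma W(t)$, where $\Sigma$ is invertible and $W$ is a standard Brownian motion. Replacing $F(t,x)$ by $F(t,\beta t+\Sigma x)$ changes only $R$ and the constants, so we may assume $X=W$.

Write $W=(W_1,W')$, and let $L$ be the local time of $W_1$ at level 1. Take a smooth $\phi\ge0$ on $\mathbb R^{d-1}$, equal to 1 for $|x'|\le1$ and to 0 for $|x'|\ge2$. (When $d=1$, omit $W'$ and put $\phi=1$.) Set $t_*=0$ and

$$S=\{1\}\times\{|x'|\le2\},\qquad A(t)=\int_0^t\phi(W')dL,\qquad\Omega_0=\Big\{L(1)\ge1,\ \sup_{t\le1}|W'(t)|\le1\Big\}.$$

Let $g_s$ denote the $N(0,s)$ density. Then

$$u(t,x)=\int_0^{1-t}g_s(x_1-1)\,\mathbb E\phi(x'+W'(s))\,ds.$$

This function is bounded and uniformly Lipschitz in $x$, because $\int_0^1g_s(y)ds\le1$ and $\int_0^\infty|g_s'(y)|ds=1$ for $y\ne0$.

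On $\Omega_0$ we have $A=L$. By [6, Part II, formula 1.1.3.8], the density of $(L(t),W_1(t))$ at $(l,y)$ with $l>0$ is

$$q\,(2\pi t^3)^{-1/2}e^{-q^2/(2t)},\qquad q=l+1+|y-1|.$$

On $\{L(t)=0\}$, the reflection principle gives $W_1(t)$ the density $(g_t(y)-g_t(2-y))1_{\{y<1\}}$. For $|y-1|\le r\le1/2$ and $t\le 1$, these two densities are at most $Ct^{-3/2}e^{-1/(8t)}$ and $Crt^{-3/2}e^{-1/(8t)}$, respectively. The density of the independent variable $W'(t)$ is at most $t^{-(d-1)/2}$. Hence the probability in (5) is at most $C(r^\alpha+r)r^d$, uniformly in $t$. Since $\alpha\le1$, (5) follows.

In both cases the stated regularity of $F_t$ is read off from $F=\psi u$. ■

**REMARK 4.3** Joint continuity of the reward, without a prescribed modulus in time, does not improve the worst-case order. The times $\tau_k$ take countably many values, so $v(0)$ is nearly attained on a finite set $\pi_0\subset(t_*,1]$. Since $S$ is convex, we can replace $\xi$ by a continuous $S$-valued map that agrees with it on $\pi_0$. We can also replace $1_{\{t\ge t_*\}}$ by a continuous non-negative minorant equal to 1 on $\pi_0$. The upper estimate of $v^\pi(0)$ is unaffected. The continuous reward obtained in this way depends on $n$.

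## 5. Brownian motion and smooth functionals

A jump can carry a process straight into the interior of the stopping region, and Case 1 above depends on this. Brownian motion cannot do so. We now show that no stopping region, however irregular, makes up for the difference.

**THEOREM 5.1** *Let $X$ be a Brownian motion with constant drift and non-degenerate covariance. There is $\kappa=\kappa(d)>0$ such that, for every $R$ and $0<\alpha\le2$,*

$$e_n(\alpha,R)\le Cn^{-\alpha/(d+2-\kappa)},\qquad n\ge1,$$

*with $C$ independent of $n$.*

**COROLLARY 5.2** *Let $X$ be a Lévy process satisfying (A3), and let $R$ be sufficiently large. Then $e_n(2,R)$ is of exact order $n^{-2/(d+2)}$ if and only if $X$ has jumps.*

The corollary follows from Theorems 3.1, 4.1 and 5.1 and Proposition 3.3. The proof of the theorem needs one probabilistic estimate and two facts about convex functions. Throughout, $W$ is a standard Brownian motion, $D=d+2$ and $U=[0,1)^d$. Lattice cubes and intervals are half-open.

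### 5.1. First passage through a family of plates

Let $M$ and $J$ be positive integers, with $M\ge16$ divisible by 4, and put $r=M^{-J}$. A *box of level $k$* is a subset of $[0,1)\times U$ which is the product of a lattice interval of length $M^{-2k}$ and a lattice cube of side $M^{-k}$. A *plate* is a set $\{t\}\times Q$, where $t\in[0,1)$ and $Q\subset U$ is a lattice cube of side $r$.

The following is a space-time counterpart of [5, Theorem (A)]. Its proof follows the scheme of [7].

**PROPOSITION 5.3** *There are $M$ and $\kappa_0>0$, depending only on $d$, with the following property for every $J$. Let $\mathcal P$ be a family of plates with at most one plate in each box of level $J$. Then there is $\mathcal P'\subset\mathcal P$ with $\#\mathcal P'\le r^{-D+\kappa_0}$ such that, for every $x$,*

$$\mathbb P^x\{(t,W(t))\text{ meets a plate of }\mathcal P,\text{ and the first one met is not in }\mathcal P'\}\le r^2.$$

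***Proof.*** The constants $c,C$ below depend only on $d$. In particular, they do not depend on $M$, which is fixed at the end.

Step 1. *Construction of $\mathcal P'$.* A box has $M^D$ children. Call a child *inner* if it lies in the later half of the time interval and in the concentric cube of half the side. There are $2^{-d-1}M^D$ inner children. Define $s$ and $\theta$ by

$$M^s=M^D-\tfrac12,\qquad\theta=1-2^dM^{-D}.$$

Note that $d+1\le s\le D$ and $M^{D-s}\le2$.

We attach to each box $B$ a measure $\mu_B$ on its plates, starting with the counting measure at level $J$. A box of level $k$ is *heavy* if $\mu_B$ has mass at least $\frac12M^{(J-k)s}$. A box of level $k<J$ is *shielded* if all its children are heavy. The measure $\mu_B$ is the sum of the measures of the children of $B$, except that those of the inner children are multiplied by $\theta$ when $B$ is shielded. By induction,

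$$\text{the mass of }\mu_B\text{ is at most }M^{(J-k)s}\quad\text{for }B\text{ of level }k.\tag{7}$$

Indeed, the mass is at most $(M^D-\frac12)M^{(J-k-1)s}$. For a shielded box this follows from the choice of $\theta$. For any other box it holds because some child is not heavy.

Call a level $k<J$ *protective* for a plate $z$ if the box of level $k$ containing $z$ is shielded and $z$ lies in an inner child of it. Let $j(z)$ be the number of protective levels. At level 0, (7) reads $\sum_z\theta^{j(z)}\le M^{Js}$. Put

$$\beta=2^{-d-3},\qquad\mathcal P'=\{z:j(z)\le\beta J\}.$$

Since $\theta^{-1}\le\exp(2^{d+1}M^{-D})$,

$$\#\mathcal P'\le\theta^{-\beta J}M^{Js}\le r^{-D}\exp(-JM^{-D}/4)=r^{-D+\kappa_0},\qquad\kappa_0=\frac{M^{-D}}{4\log M}.$$

Step 2. *Heavy boxes are hit.* The *backward path* from $(t,y)$ is $u\mapsto(t-u,y+W(u))$, with $W(0)=0$. Let $B=I\times Q$ be heavy, with $Q$ of side $\ell$. Let $y\in Q$ and $t-\sup I\in[\ell^2,2\ell^2]$. We claim that the backward path meets a plate of $B$ with probability at least $c_0=c_0(d)>0$.

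Let $Z$ be the total $\mu_B$-mass of the plates that it meets. Each plate of $B$ is met with probability between $c(r/\ell)^d$ and $C(r/\ell)^d$, so

$$\mathbb EZ\ge c(\ell/r)^{s-d}.$$

For plates $z,z'$ with times $t_z,t_{z'}$ and centres $x_z,x_{z'}$, put $\varrho(z,z')=|t_z-t_{z'}|^{1/2}\vee|x_z-x_{z'}|$. The heat kernel at time $u$ and displacement $w$ is at most $C(\sqrt u\vee|w|)^{-d}$. Hence, if $t_{z'}\le t_z$, the conditional probability of meeting $z'$, given that $z$ is met, is at most $C\big(r/(r\vee\varrho(z,z'))\big)^d$.

For $a\ge r$, the $\mu_B$-mass of $\{z':\varrho(z,z')\le a\}$ is at most $C(a/r)^s$. This is clear from (7) if $a\ge\ell$. Otherwise choose the level whose side $\ell'$ satisfies $\ell'\le a<M\ell'$. The set meets at most $C(a/\ell')^D\le2C(a/\ell')^s$ boxes of this level, and by (7) each has $\mu_B$-mass at most $(\ell'/r)^s$.

Summing over dyadic values of $a$, and using $s-d\ge1$, we get

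$$\mathbb EZ^2\le C(\ell/r)^{s-d}\,\mathbb EZ.$$

The claim follows from $\mathbb P\{Z>0\}\ge(\mathbb EZ)^2/\mathbb EZ^2$.

Step 3. *Protective levels are hard to cross.* Take a plate $z=\{t\}\times Q$ in $\mathcal P\setminus\mathcal P'$, and run the backward path from $(t,y)$, where $y\in Q$. Put $\ell_k=M^{-k}$ and

$$\sigma_k=\inf\{u:|W(u)|\ge\ell_k/4\}\wedge(\ell_k^2/4).$$

Let $k$ be protective for $z$, and let $B$ be the corresponding box. The path stays in $B$ before $\sigma_k$. Consider the stopping times

$$u_i=\sigma_{k+1}+3i\ell_{k+1}^2,\qquad i=0,\dots,M.$$

As $M\ge16$, we have $u_M<\ell_k^2/4$. The event $\{\sigma_k\le u_M\}$ thus requires a displacement of at least $(M-1)\ell_{k+1}/4$ within time $3M\ell_{k+1}^2$. Given the past at $\sigma_{k+1}$, its probability is at most $Ce^{-cM}$.

On $\{u_i<\sigma_k\}$ the path lies at time $u_i$ in a child $I'\times Q'$ of $B$. The box $(I'-2\ell_{k+1}^2)\times Q'$ is also a child of $B$, so it is heavy. By Step 2, a plate is met during $(u_i,u_{i+1}]$ with conditional probability at least $c_0$. Therefore, given the past at $\sigma_{k+1}$, the probability of meeting no plate during $(\sigma_{k+1},\sigma_k]$ is at most

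$$\eta=Ce^{-cM}+(1-c_0)^M.$$

Fix $M$ so large that $\eta^\beta\le M^{-(D+2)}$. The intervals $(\sigma_{k+1},\sigma_k]$ are disjoint, and $t-\sigma_k\ge\ell_k^2/4>r^2$ for protective $k$. So the backward path avoids all plates with times in $(r^2,t)$ with probability at most $\eta^{\beta J}\le r^{D+2}$.

Step 4. *Time reversal.* Under $\mathbb P^x$ the density of $W(r^2)$ is at most $r^{-d}$. By the symmetry of the heat kernel, the probability that $z$ is the first plate met is at most

$$r^{-d}\int_Q\mathbb P\{\text{the backward path from }(t,y)\text{ avoids all plates with times in }(r^2,t)\}\,dy\le r^{D+2}.$$

There are at most $r^{-D}$ plates, and the proposition follows. ■

### 5.2. Approximation of convex functions

In this subsection $g:\mathbb R^d\to\mathbb R$ is convex, and is Lipschitz on $[-2,3]^d$ with constant $L\ge1$. The number $1/\rho$ is a positive integer, and a *$\rho$-cube* is a lattice cube of side $\rho$ in $U$. Constants depend only on $d$ and $L$.

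**LEMMA 5.4** *We have $\sum_Q\operatorname{diam}\partial g(Q)\le C\rho^{1-d}$, where the sum is over all $\rho$-cubes.*

***Proof.*** By Minty's theorem [16], $T=(\mathrm{id}+\partial g)^{-1}$ is a single-valued map on $\mathbb R^d$, and both $T$ and $\mathrm{id}-T$ are 1-Lipschitz. The set

$$T^{-1}(Q)=\{x+p:x\in Q,\ p\in\partial g(x)\}$$

therefore has diameter at least $\operatorname{diam}\partial g(Q)$. It is connected, since $\partial g$ is upper semicontinuous with non-empty compact convex values. So its $\rho$-neighbourhood has volume at least $c\rho^{d-1}\operatorname{diam}\partial g(Q)$.

This neighbourhood lies in $T^{-1}(3Q)$, where $3Q$ is the closed concentric cube of side $3\rho$. The sets $T^{-1}(3Q)$ have bounded overlap and lie in a fixed ball. ■

The next lemma is a functional form of the area-sensitive bound of [1], for approximation on a set that need not be convex. We use the volume product inequality: $|S|\,|S^\circ|\ge c(d)>0$ for every convex body $S$ with the origin in its interior, where $S^\circ$ is the polar body (see [8] and [1, Lemma 5]).

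**LEMMA 5.5** *Let $A$ be a non-empty union of $\rho$-cubes. For each $x\in A$, let $a_x$ be an affine function with $a_x(x)=g(x)$ and $g\ge a_x+|\cdot-x|^2$. Then there are at most $C\rho^{-d}|A|^{1/2}$ points $x_i\in A$ such that $\max_ia_{x_i}\ge g-\rho^2$ on $A$.*

***Proof.*** Put $\varepsilon=\rho^2$ and $g_0=g-2\varepsilon$. As long as there is $x_i\in A$ with $g_{i-1}(x_i)<g(x_i)-\varepsilon$, choose one and put $g_i=g_{i-1}\vee a_{x_i}$. When the procedure stops, the chosen points have the required property. We bound the number of steps.

Always $g-2\varepsilon\le g_i\le g$. The Legendre transforms are thus finite and satisfy $g^*\le g_i^*\le g^*+2\varepsilon$. Define

$$I_i=\int_{\mathbb R^d}(g_i-g_{i-1}),\qquad I_i^*=\int_{B(0,2L)}(g_{i-1}^*-g_i^*).$$

Fix $i$, and let $f(y)=(g_{i-1}-a_{x_i})(x_i+y)$ and $S=\{f\le0\}$. The function $f$ is convex and $2L$-Lipschitz on the unit ball. Also $f(0)<-\varepsilon$ and $f(y)\ge|y|^2-2\varepsilon$. Hence

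$$B(0,\varepsilon/(2L))\subset S\subset\{|y|\le\sqrt2\rho\}.\tag{8}$$

By convexity, $I_i=\int f^-\ge\varepsilon|S|/(d+1)$.

Let $q\in\frac\varepsilon2S^\circ$. For $y\in S$ we have $q\cdot y\le\varepsilon/2$. For $y=ty'$ with $y'\in\partial S$ and $t\ge1$, convexity gives $f(y)\ge(t-1)\varepsilon$, so $q\cdot y-f(y)\le\varepsilon/2$. If $p$ is the slope of $a_{x_i}$, it follows that

$$(g_{i-1}^*-g_i^*)(p+q)=\sup_y\{q\cdot y-f(y)\}-\sup_y\{q\cdot y-f^+(y)\}\ge\varepsilon/2.$$

Here $|p|\le L$, and $|q|\le L$ by (8). Therefore $I_i^*\ge(\varepsilon/2)^{d+1}|S^\circ|$, and $I_iI_i^*\ge c\varepsilon^{d+2}$.

By (8), $g_i=g_0$ outside the $\sqrt2\rho$-neighbourhood of $A$. Thus $\sum_iI_i\le C\varepsilon|A|$, and clearly $\sum_iI_i^*\le C\varepsilon$. If $k$ steps are performed, the Cauchy–Schwarz inequality gives

$$ck\varepsilon^{1+d/2}\le\sum_{i\le k}(I_iI_i^*)^{1/2}\le C\varepsilon|A|^{1/2}.\qquad\blacksquare$$

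### 5.3. Proof of the theorem and remarks

***Proof of Theorem 5.1.*** By Lemma 3.5 it is enough to treat $\alpha=2$. As in Section 4, we may take $X=W$. By Brownian scaling, a translation and multiplication by a constant, we may also assume that every $F_t$ vanishes outside $U$. The scaling shortens the horizon, and we extend $F$ by zero up to time 1. This is harmless because $F\ge0$: a date beyond the old horizon can be moved back to it.

Each $F_t$ is 1-Lipschitz, has values in $[0,1]$, and becomes convex after adding $|\cdot|^2$. These properties are preserved by finite maxima and by $P_h$. By Jensen's inequality, any function $f$ that has them satisfies

$$P_hf\ge f-dh.\tag{9}$$

Take $M$ and $\kappa_0$ from Proposition 5.3, and an integer $b\ge(D+1)/\kappa_0$. Let $\Lambda$ be a positive integer power of $M$, and put

$$\rho=\Lambda^{-b},\qquad r=\rho/\Lambda,\qquad N=\rho^{-2},\qquad t_k=(k/N)^2,\quad k=0,\dots,N.$$

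Then $t_{k+1}-t_k\le2\rho^2$ for all $k<N$, and $t_{k+1}-t_k\ge r^2$ for $k\ge N/\Lambda$.

By Theorem 2.1 there is a grid $\pi_0$, containing all the $t_k$, with $\|v-v^{\pi_0}\|\le\rho^2$. Put $u_N=0$ and, for $k<N$,

$$G_k=\max_{t\in\pi_0\cap[t_k,t_{k+1}]}F_t,\qquad u_k=G_k\vee P_{t_{k+1}-t_k}u_{k+1},\qquad\Gamma_k=\{G_k>P_{t_{k+1}-t_k}u_{k+1}\}\subset U.$$

Step 1. *Comparison of $v$ with $u_0$.* Let $\tau$ be a stopping time with values in $\pi_0$, and let $\iota$ be the least $k$ with $\tau\le t_{k+1}$. This index is a stopping time for the filtration $\mathcal G_k=\mathcal F_{t_{k+1}}$. By (9),

$$\mathbb E^xF(\tau,W(\tau))\le\mathbb E^xG_\iota(W(t_{\iota+1}))+2d\rho^2.$$

With $\xi_j$ denoting the normalized increments of $W$, write

$$W(t_{k+1})=x+\frac1N\sum_{j=0}^k\sqrt{2j+1}\,\xi_j,\qquad\text{and put}\qquad Z_k=x+\frac1N\sum_{j=1}^k\sqrt{2j-1}\,\xi_j.$$

The chain $(Z_k)$ is Markov for $(\mathcal G_k)$, with the same transitions as $(W(t_k))$. Hence $\mathbb E^xG_\iota(Z_\iota)\le u_0(x)$. The difference $W(t_{k+1})-Z_k$ is a martingale with second moment at most $dN^{-2}(1+\sum_{j=1}^N1/j)$. As each $G_k$ is 1-Lipschitz, we conclude that

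$$v\le u_0+C\rho^2\sqrt{\log N}.\tag{10}$$

Step 2. *A nearly optimal rule that stops in few cubes.* There are $\rho^{-D}$ pairs $(k,Q)$ with $k<N$ and $Q$ a $\rho$-cube. Call a pair *regular* if

$$k\ge N/\Lambda\qquad\text{and}\qquad\operatorname{diam}\partial(u_k+|\cdot|^2)(Q)\le\Lambda\rho.$$

By Lemma 5.4, at most $C\rho^{-D}/\Lambda$ pairs are not regular.

Let $\mathcal P$ consist of the plates $\{t_k\}\times Q'$ such that $Q'$ meets $\Gamma_k$ and $Q'\subset Q$ for a regular pair $(k,Q)$. The spacing of the $t_k$ ensures that Proposition 5.3 applies. Let $\mathcal P'$ be the subfamily that it provides.

Consider such a plate, with $x_0\in Q'\cap\Gamma_k$ and $y\in Q'$. A subgradient $p_0$ of $G_k+|\cdot|^2$ at $x_0$ is also one of $u_k+|\cdot|^2$, because $u_k\ge G_k$ with equality at $x_0$. If $p$ is a subgradient of $u_k+|\cdot|^2$ at $y$, then

$$u_k(y)-G_k(y)\le(p-p_0)\cdot(y-x_0)\le\Lambda\rho\cdot\sqrt d\,r=\sqrt d\,\rho^2.\tag{11}$$

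Let $\nu$ be the first $k<N$ such that either $W(t_k)\in\Gamma_k$ or $(t_k,W(t_k))$ lies on a plate of $\mathcal P$. Put $\nu=N$ if there is no such $k$. The sequence $u_k(W(t_k))$ stopped at $\nu$ is a martingale.

Call a pair $(k,Q)$ *active* if it is not regular, or if $\{t_k\}\times Q$ contains a plate of $\mathcal P'$. Let $A_k$ be the union of the cubes $Q$ with $(k,Q)$ active. If $\nu<N$ and $W(t_\nu)\notin A_\nu$, then $(t_\nu,W(t_\nu))$ lies on a plate outside $\mathcal P'$, and this is the first plate met. That event has probability at most $r^2$. Together with (11), this yields

$$u_0(x)\le\mathbb E^x\big\{1_{\{\nu<N,\ W(t_\nu)\in A_\nu\}}G_\nu(W(t_\nu))\big\}+C\rho^2.\tag{12}$$

By the choice of $b$,

$$\#\mathcal P'\le r^{-D+\kappa_0}\le\rho^{-D}\Lambda^D\rho^{\kappa_0}\le\rho^{-D}/\Lambda.$$

Consequently $\sum_k|A_k|\le CN/\Lambda$.

Step 3. *Choice of dates.* For $x\in A_k$, choose $t(x)\in[t_k,t_{k+1}]$ attaining the maximum in the definition of $G_k(x)$. By (3), there is an affine function $a_x$ with

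$$F_{t(x)}+2|\cdot|^2\ge a_x+|\cdot-x|^2,$$

and with equality at $x$. Apply Lemma 5.5 to $g=G_k+2|\cdot|^2$. It gives a set $\pi_{(k)}\subset[t_k,t_{k+1}]$, empty if $A_k$ is empty, such that

$$\#\pi_{(k)}\le C\rho^{-d}|A_k|^{1/2},\qquad\max_{t\in\pi_{(k)}}F_t\ge G_k-\rho^2\quad\text{on }A_k.$$

Let $\pi=\{1\}\cup\bigcup_k\pi_{(k)}$. By the Cauchy–Schwarz inequality,

$$\#\pi\le C\rho^{-d}N\Lambda^{-1/2}=C\rho^{-(D-1/(2b))}.$$

On $\{\nu<N,\ W(t_\nu)\in A_\nu\}$, let $\tau$ be the earliest date $t\in\pi_{(\nu)}$ that maximizes $F_t(W(t_\nu))$. Elsewhere put $\tau=1$. Since $\tau\ge t_\nu$ and $\tau$ is known at time $t_\nu$, it is a stopping time with values in $\pi$. By (9) and (12),

$$\mathbb E^xF(\tau,W(\tau))\ge u_0(x)-C\rho^2.$$

With (10), this gives $\|v-v^\pi\|\le C\rho^2\sqrt{\log(1/\rho)}$. The admissible values of $\rho$ form a geometric sequence, so the theorem holds with any $0<\kappa<1/(2b)$. ■

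For Lévy processes satisfying (A3) and large $R$, the order of $e_n(\alpha,R)$ is now known in all cases except that of Brownian motion with $1<\alpha\le2$. In that case our bounds do not meet. For $\alpha=2$, Lemma 3.5 and Theorems 4.1 and 5.1 give

$$cn^{-2/(d+1)}\le e_n(2,R)\le Cn^{-2/(d+2-\kappa)}.$$

The number $d+1$ is the parabolic dimension of the hyperplane used in Section 4, while $d+2$ is that of space-time. We expect the exact exponent to depend on how widely caloric measure can be spread, but we have not proved such a characterization. The value of $\kappa$ supplied by our proof is very small.

Two further questions remain. Our results count the dates that are needed, but not the work of finding them, since the selection in Section 2 inspects a fine preliminary grid. It would also be interesting to count the ordering dates needed in the impulse control problem of [17], where pending orders enlarge the state space and the decision lag links different dates.
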